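# On the Expressive Power of Monadic Backward Induction with Additive Real Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monadic sequential decision problem, a monad describes the uncertainty about the next state and a measure turns uncertain rewards into a value. Brede and Botta gave conditions under which backward induction solves such problems. We determine how much this generality can express. We assume that rewards are real numbers combined by addition, that states and controls are finite, and that the measure is monotone and leaves sure rewards unchanged.

Every monad and measure for which backward induction is correct has an *index* $\lambda\in[-\infty,\infty]$. Regard optimal values as functions of the terminal rewards. Up to locally uniform approximation, they are then exactly the optimal values of ordinary Markov decision processes with exponential utility of parameter $\lambda$. The two infinite indices correspond to deterministic and to worst-case problems. Hence, of any two such notions of uncertainty, one can simulate the other. Nothing further is assumed about the monad, and the measure need not be smooth, convex or strictly monotone.

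In the same setting we also classify, without approximation, the measures of finite pseudo-dimension on three outcomes. They are exponential-utility means plus constants, max-plus or min-plus linear forms, or lattice polynomials.

## 1 Introduction

Backward induction (Bellman, 1957) is the standard method for finite-horizon sequential decision problems (SDPs). Botta, Jansson and Ionescu (2017) made it generic in a monad, which represents uncertainty, and in a measure, which aggregates uncertain rewards. Brede and Botta (2021) showed that the generic algorithm maximises the measured total reward under three compatibility conditions. Related conditions are given by Rosas, Hyland and Polani (2026).

The purpose of this generality is to reach problems outside the textbook classes. For the probability monad there is known to be little room: under regularity assumptions, essentially only exponential utilities support backward induction (Kupper & Schachermayer, 2009; Marthe, Garivier & Vernade, 2023). But these results fix the monad, and a modeller is free to change it. Lists, sets of probabilities and trees with several kinds of chance node all give correct instances. This leaves three questions:

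- Which optimal value functions can a given monad and measure express?
- When can one notion of uncertainty simulate another?
- Which notions of uncertainty can be described by finitely many parameters?

We answer them for finite problems with additive real rewards, and for monotone measures that leave sure rewards unchanged and make backward induction correct.

- We attach a number $\lambda\in[-\infty,\infty]$ to each monad and measure. It determines the optimal value functions up to locally uniform approximation (Theorem 3).
- Expressive power is therefore totally ordered. Every class contains a textbook model: deterministic problems, worst-case problems, or the risk-sensitive problems of Howard and Matheson (1972) (Corollary 4).
- If the simulating model has strictly smaller index, then a transition with boundedly many successors and bounded values is simulated within $\varepsilon$ by a problem of size polynomial in $1/\varepsilon$.
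- We list all measures of finite pseudo-dimension, and show that three outcomes decide finiteness (Theorem 10).

The closest earlier results to Theorem 3 are representation theorems. Every monotone map that commutes with the addition of constants is the value of a game (Kolokoltsov, 1992; Rubinov & Singer, 2001). Every convex one is the value of a stochastic control problem (see Akian & Gaubert, 2003). These theorems describe two particular models, of index $-\infty$ and $0$. What is new here is that an *arbitrary* measure generates the whole class belonging to its index, so that there are no other classes.

Theorem 10 connects two earlier lines of work. Sarin and Wakker (1998) examined which of several familiar decision models are closed under folding back a tree. Basu and Echenique (2020) studied the Vapnik–Chervonenkis dimension of particular models, and proved it infinite for max-min expected utility on three states. In our setting the theorem covers all models that are closed under folding back.

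Sec. 2 recalls the framework, and Sec. 3 defines the index and states the main theorem. We prove it in Sec. 4. Sec. 5 treats finite dimension. We discuss the scope of the results in Sec. 6 and conclude in Sec. 7. The proofs use classical mathematics and have not been machine-checked.

## 2 Monadic sequential decision problems

### 2.1 Problem specification components

Let $M$ be a monad on sets, with operations $\mathit{pure}$, $\mathit{map}$ and $\mathit{bind}$. Like Brede and Botta, we admit only non-empty structures as transitions. These form a submonad, and $M$ denotes this submonad from now on.

Given a measure $\mathit{meas}:M\,\mathbb R\to\mathbb R$, a finite non-empty set $X$ and $m\in M\,X$, define the *operation*
$$[m]:\mathbb R^X\to\mathbb R,\qquad [m](v)=\mathit{meas}\,(\mathit{map}\ v\ m).$$
We call $(M,\mathit{meas})$ a *model* if $\mathit{meas}(\mathit{pure}\ r)=r$ for all $r$ and every $[m]$ is monotone. These are Condition 1 and the monotonicity condition of Brede and Botta. We often write just $M$ for the model.

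An *$M$-problem* has finite non-empty state sets $X_0,\dots,X_T$ and, at each state before step $T$, a finite non-empty set of controls. A control $y$ at $x\in X_t$ determines a transition $\mathit{next}\ t\ x\ y\in M\,X_{t+1}$ and a function $\mathit{reward}\ t\ x\ y:X_{t+1}\to\mathbb R$.

### 2.2 Problem solution components

A policy sequence chooses a control at each step and state. From an initial state it generates an $M$-structure of trajectories. Its *measured total reward* is obtained by summing the rewards along each trajectory and then applying $\mathit{meas}$ once.

Backward induction instead starts from $V_T=0$, computes
$$V_t(x)=\max_y\ [\mathit{next}\ t\ x\ y]\,(\mathit{reward}\ t\ x\ y+V_{t+1}),\tag{1}$$
and chooses maximising controls. A model is *correct* if, in every problem and however ties are broken, the resulting policy sequence maximises the measured total reward from every initial state.

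**Lemma 1.** *A model is correct if and only if, for all finite non-empty $X,X'$, all $m\in M\,X$, $k:X\to M\,X'$ and $c\in\mathbb R$, and all vectors $v$,*
$$[m](v+c)=[m](v)+c,\qquad [\mathit{bind}\ m\ k](v)=[m]\big(x\mapsto[k\,x](v)\big).\tag{2}$$

*Proof.* Sufficiency is the theorem of Brede and Botta (2021, Sec. 6). On finite problems their proof uses Conditions 2 and 3 only through (2).

For necessity, take a two-step problem with two initial controls and no later choice. The first control leads to $m$ with constant reward $c$, followed by $k$ with rewards $v$. Recursion (1) gives it the value $a=[m](x\mapsto c+[k\,x](v))$. The second control leads along separate states to the sure total reward $a$. Either control may be chosen, so correctness makes their measured total rewards equal:
$$[\mathit{bind}\ m\ k](v+c)=a.$$
Taking $m$ pure gives the first identity, and taking $c=0$ gives the second. ∎

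### 2.3 Operations and value functions

A function $f:\mathbb R^n\to\mathbb R$ is *topical* if it is monotone and $f(v+c)=f(v)+c$ for every constant $c$ (Gunawardena & Keane, 1995). Such a function is non-expansive in the maximum norm. It is *normalised* if $f(0)=0$, and then $\min v\le f(v)\le\max v$.

A *clone* is a set of functions of positive finite arity that contains the projections and is closed under composition. We write $\mathcal A_n$ for the $n$-ary part of a clone $\mathcal A$. *Closed* refers to locally uniform convergence, which for topical functions is the same as pointwise convergence. The closure of a clone of topical functions is again one.

By Lemma 1, the operations of a correct model form a clone $\mathcal O(M)$ of topical functions. Every such clone occurs: take the monad of finite trees with nodes labelled by its members, and let the measure evaluate trees.

To compare models, we regard a problem as a component that other problems can follow. Let $X_T=\{1,\dots,n\}$, fix an initial state $x_0$, and start (1) from terminal rewards $V_T=v$. The function $v\mapsto V_0(x_0)$ is the *value function* of the problem. Let $\mathcal V(M)$ be the set of value functions of $M$-problems.

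For a correct model, $\mathcal V(M)$ is the clone generated by $\mathcal O(M)$, the binary maximum and the *shifts* $x\mapsto x+c$. One inclusion is (1). For the other, take a circuit of depth $T$ over these gates, and let $X_t$ consist of the nodes of height at most $T-t$. A maximum becomes a choice of control, a shift becomes a reward, and $[m]$ becomes a transition. Inputs move to themselves with reward zero. A circuit with $s$ nodes thus gives a problem with at most $s$ steps and at most $s$ states per step.

We say that $M$ *simulates* $N$ if $\mathcal V(N)\subseteq\overline{\mathcal V(M)}$.

## 3 The index of a model

### 3.1 A chain of clones

For real $\lambda\ne0$ put $u_\lambda(x)=e^{\lambda x}/\lambda$, and put $u_0(x)=x$. These functions are strictly increasing, and $u_\lambda(x+c)$ is an increasing affine function of $u_\lambda(x)$. For a probability vector $p$, define the exponential mean
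$$K^p_\lambda(v)=u_\lambda^{-1}\Big(\sum_i p_i\,u_\lambda(v_i)\Big).$$
Let $K^p_{-\infty}$ and $K^p_\infty$ be the minimum and the maximum over the support of $p$. For a number $p$, the superscript means $(p,1-p)$. By the power mean inequality, $K^p_\lambda(v)$ increases with $\lambda$, strictly unless $v$ is constant on the support of $p$. It is continuous in $\lambda\in[-\infty,\infty]$.

Let $\mathcal C_\lambda$ consist of the topical functions $f$ such that, for every $v$, some probability vector $p$ satisfies
$$f(v+w)\ \ge\ f(v)+K^p_\lambda(w)\qquad\text{for all }w.\tag{3}$$
In words: at every position, $f$ values additional gambles at least as highly as some agent with exponential utility of parameter $\lambda$.

A function is *max-plus linear* if it has the form $\max_{i\in S}(v_i+c_i)$ with $S\ne\emptyset$. *Min-plus linear* functions are defined dually.

**Lemma 2.**

1. *$\mathcal C_{-\infty}$ consists of all topical functions, and $\mathcal C_\infty$ of the max-plus linear ones.*
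2. *$\mathcal C_\lambda$ is a closed clone containing the maximum, the shifts and all $K^p_\lambda$.*
3. *$\mathcal C_\lambda$ decreases strictly with $\lambda$, and $\mathcal C_\lambda=\bigcap_{\mu<\lambda}\mathcal C_\mu$ for $\lambda>-\infty$.*
4. *For real $\lambda$, a topical $f$ lies in $\mathcal C_\lambda$ if and only if $u_\lambda(f(v))$ is a convex function of $(u_\lambda(v_i))_i$.*

*Proof.* (1) Every topical function satisfies $f(v+w)\ge f(v)+\min w$. For $\lambda=\infty$ we may take $p$ to be a point mass. Then (3) says that $f(v)=\max_i(v_i+c_i)$, where $c_i=\inf_x(f(x)-x_i)$.

(2) The infinite cases follow from (1), so let $\lambda$ be real. A composite of means $K^p_\lambda$ is again such a mean, which gives closure under composition. Compactness of the simplex gives closure under limits. Point masses witness (3) for projections, shifts and the maximum. Finally, $K^p_\lambda(v+w)-K^p_\lambda(v)=K^q_\lambda(w)$, where $q_i$ is proportional to $p_ie^{\lambda v_i}$.

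(3) The inclusions follow from the power mean inequality. Let $\lambda<\mu$ be real. An inequality $K^{1/2}_\lambda\ge K^p_\mu$ forces $p=1/2$, by differentiation at the origin, and is then false. So $K^{1/2}_\lambda\notin\mathcal C_\mu$, and all inclusions are strict.

For the intersection, fix $v$ and let $\mu\uparrow\lambda$ in (3). If $\lambda$ is real, take a convergent subsequence of the vectors $p$. If $\lambda=\infty$, take a subsequence with $p_i\ge1/n$ for a fixed $i$, and use $K^p_\mu(w)\ge w_i-(\log n)/\mu$.

(4) Write $u=u_\lambda$. In $u$-coordinates, (3) supplies a supporting affine function at every point, so it implies convexity. Conversely, convexity passes to $g(w)=f(v+w)-f(v)$. A subgradient $p$ at $w=0$ satisfies
$$u(g(w))-u(0)\ge\sum_i p_i\,(u(w_i)-u(0)).$$
Monotonicity gives $p_i\ge0$, and constant vectors $w$ of both signs give $\sum_i p_i=1$. This is (3). ∎

By Lemma 2, every set of topical functions is contained in $\mathcal C_\lambda$ for a largest $\lambda$. We call it the *index* of the set. The index $\lambda(M)$ of a correct model is the index of $\mathcal O(M)$.

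### 3.2 The classification

**Theorem 3.** *Let $M$ be a correct model, with additive real rewards as in Sec. 2.*

*(a) $\overline{\mathcal V(M)}=\mathcal C_{\lambda(M)}$.*

*(b) Fix a real $\mu>\lambda(M)$, an arity $k$ and $R>0$. For $0<\varepsilon<1$, every $k$-ary $f\in\mathcal C_\mu$ is within $\varepsilon$ on $[-R,R]^k$ of the value function of an $M$-problem with $O(\varepsilon^{-k-4})$ steps and states per step. The constant depends only on $M,\mu,k,R$.*

### 3.3 Examples

The following indices are read off from Lemma 2 and its proof. For the last row, note that the binary minimum satisfies (3) at $v=0$ for no real $\lambda$.

| Monad | Measure | Index |
|---|---|---|
| Identity; non-empty lists | identity; maximum | $\infty$ |
| Non-empty lists | $\log\sum\exp$ | $1$ |
| Finite distributions | $K_\lambda$, for real $\lambda$ | $\lambda$ |
| Polytopes of distributions | best-case expectation | $0$ |
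| Trees with two kinds of chance node | $K_\lambda$ at one kind, $K_\mu$ at the other | $\min(\lambda,\mu)$ |
| Non-empty lists; polytopes of distributions | minimum; worst-case expectation | $-\infty$ |

Together with Theorem 3 and Lemma 2(3), the table gives:

**Corollary 4.** *For correct models $M$ and $N$, $M$ simulates $N$ if and only if $\lambda(M)\le\lambda(N)$. Every correct model simulates, and is simulated by, exactly one of the following:*

- *deterministic problems;*
- *stochastic problems with measure $K_\lambda$, for a real $\lambda$;*
- *non-deterministic problems with the worst-case measure.*

## 4 Proof of the classification

The main step is to show that a single violation of (3), however small and local, lets us build all of $\mathcal C_\mu$. Rewards move the violation to the diagonal. Controls then divide a large difference into small ones, on which the violation can be used repeatedly.

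### 4.1 Lemmas

In this subsection $\mu$ is real and $u=u_\mu$.

**Lemma 5 (local bound).** *Let $h\notin\mathcal C_\mu$ be binary and topical. There are $t_0\in\mathbb R$, $p\in(0,1)$ and $\delta>0$ such that $h_0(x,y)=h(x+t_0,y)-h(t_0,0)$ satisfies*
$$h_0(x,y)\le K^p_\mu(x,y)\qquad\text{whenever }|x-y|\le\delta.\tag{4}$$

*Proof.* Put $F(t)=h(t,0)$ and $\psi=u\circ F\circ u^{-1}$. In $u$-coordinates $h$ is positively homogeneous if $\mu\ne0$, and commutes with translations if $\mu=0$. Convexity of $\psi$ would therefore imply convexity of $h$ in these coordinates. So $\psi$ is not convex, by Lemma 2(4).

Hence there are a compact interval and a slope $\alpha$ such that $\psi(s)-\alpha s$ attains its maximum on the interval only at interior points. This remains true for all nearby slopes. Let $\beta(\alpha)$ be the maximum, attained at $s=u(t_0)$. Near $t_0$ we have $u(F(t))\le\alpha u(t)+\beta(\alpha)$, with equality at $t_0$. After translation this reads
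$$u(h_0(t,0))\le p\,u(t)+(1-p)\,u(0)\quad\text{for small }|t|,\qquad p=\alpha e^{\mu(t_0-F(t_0))}.$$
Since $h_0(t,0)\ge\min(t,0)$, we have $0\le p\le1$.

Now $p=0$ means $\alpha=0$. If $\mu=0$, then $p=1$ means $\alpha=1$. If $\mu\ne0$, then $p=1$ means $\beta(\alpha)=0$, and $\beta$ is strictly monotone because $u$ has constant sign. So all but at most two of the admissible slopes give $0<p<1$. Both sides of (4) commute with translations, and (4) follows. ∎

**Lemma 6 (spreading).** *Let $h_0$ be normalised and topical, and satisfy (4) with $0<p<1$. Fix $R>0$. For every $q\in[0,1]$ and $n\ge1$ there is a normalised function $g$, computed by $O(n^2)$ gates $h_0$, maximum and shift, such that*
$$g(x,y)\le K^q_\mu(x,y)+O(n^{-1/2})\qquad\text{whenever }|x-y|\le R.$$
*The constants do not depend on $q$ or $n$.*

*Proof.* For integers $j$ define
$$a^0_j=\begin{cases}\max(x,\ y-j\delta)&j\ge0,\\ \max(x+j\delta,\ y)&j\le0,\end{cases}\qquad\qquad a^{i+1}_j=h_0(a^i_{j+1},a^i_j).\tag{5}$$
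All these functions of $(x,y)$ are normalised. Neighbours in row $0$ differ by at most $\delta$. As $h_0$ is non-expansive, the same holds in every row. Thus (4) applies at every gate, and induction gives
$$u(a^n_j)\le\mathbb E\,u\big(a^0_{j+S_n}\big),$$
where $S_n$ is binomial with parameters $n$ and $p$.

Every atom of $S_n$ has probability $O(n^{-1/2})$. We can therefore choose $j$, independently of $x$ and $y$, with $\Pr(j+S_n>0)=q+O(n^{-1/2})$. Also $\Pr(|j+S_n|\le R/\delta)=O(n^{-1/2})$.

Let $|x-y|\le R$. Then $a^0_l=x$ for $l\ge R/\delta$ and $a^0_l=y$ for $l\le-R/\delta$, while the other entries lie between $x$ and $y$. Hence
$$u(a^n_j)\le q\,u(x)+(1-q)\,u(y)+O(n^{-1/2})\,|u(x)-u(y)|.$$
By translation assume $y=0$. On $[-R,R]$ the derivative of $u$ is bounded above and away from zero. So $g=a^n_j$ has the required bound. It depends on $O(n^2)$ entries of (5). ∎

**Lemma 7 (generation).** *Let $h\notin\mathcal C_\mu$ be binary and topical, and let $0<\varepsilon<1$. Every $k$-ary $f\in\mathcal C_\mu$ is within $\varepsilon$ on $[-R,R]^k$ of a circuit with $O(\varepsilon^{-k-4})$ gates $h$, maximum and shift. The constant depends only on $h,\mu,k,R$.*

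*Proof.* A $k$-ary mean is a composite of $k-1$ binary means, and errors add up under composition. So Lemmas 5 and 6 give, for every probability vector $p$, a normalised circuit $g_p$ of size $O(\varepsilon^{-4})$ with $g_p\le K^p_\mu+\varepsilon$ on $[-2R,2R]^k$.

Take an $\varepsilon/2$-net $N$ of $[-R,R]^k$ with $O(\varepsilon^{-k})$ points. For $v\in N$ choose $p(v)$ as in (3), and put
$$G(w)=\max_{v\in N}\big(f(v)+g_{p(v)}(w-v)\big).$$
By (3), $G\le f+\varepsilon$ on the cube. Since $g_p(0)=0$, we have $G\ge f$ on $N$. Both functions are non-expansive, so $G\ge f-\varepsilon$ on the cube. ∎

The last lemma deals with the index $\infty$. Its integer case is used in Sec. 5.

**Lemma 8 (max-plus test).** *Let $\Gamma$ be $\mathbb Z$ or $\mathbb R$. Let $\mathcal D$ be a clone of topical functions whose unary members are exactly the shifts by $\Gamma$. If all binary members of $\mathcal D$ are max-plus linear, then all members are.*

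*Proof.* Let $h\in\mathcal D_n$. For $k\in\Gamma^n$ the function $x\mapsto h(k+x)$ is a unary member, so $h(k)\in\Gamma$. With $e_i$ the $i$-th unit vector, put
$$c_i=\lim_{t\to\infty}\big(h(te_i)-t\big)\in\Gamma\cup\{-\infty\}.$$
Monotonicity gives $h(v)\ge\max_i(v_i+c_i)$.

For $k\in\Gamma^n$, the binary member $h(k+xe_i+y\sum_{j\ne i}e_j)$ has the form $\max(x+k_i+c_i,\ y+\beta)$. So if $h(k)>k_i+c_i$, lowering $k_i$ does not change $h(k)$. If this strict inequality held for all $i$, we could lower each coordinate by one in turn and obtain $h(k-1)=h(k)$, which is false. Thus $h(k)=\max_i(k_i+c_i)$ on $\Gamma^n$.

Now let $\max_i(v_i+c_i)=0$. Choose $k\in\Gamma^n$ with $k\ge v$ and with $k_i=-c_i$ whenever $c_i$ is finite. Then $0\le h(v)\le h(k)=0$. Translation gives the formula for all $v$. ∎

### 4.2 Closed clones

**Proposition 9.** *The closed clones of topical functions that contain the maximum and all shifts are exactly the $\mathcal C_\lambda$, $\lambda\in[-\infty,\infty]$.*

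*Proof.* Let $\mathcal D$ be such a clone, and let $\lambda$ be the index of its binary part. If $\lambda=\infty$, Lemma 8 gives $\mathcal D=\mathcal C_\infty$.

Otherwise, Lemma 7 gives $\mathcal C_\mu\subseteq\mathcal D$ for every real $\mu>\lambda$. Letting $\mu\downarrow\lambda$ shows that $\mathcal D$ contains every $K^p_\lambda$. By (3), applied on a countable dense set of points $v$, each member of $\mathcal C_\lambda$ is a limit of finite maxima of shifted means. So $\mathcal C_\lambda\subseteq\mathcal D$, which settles the case $\lambda=-\infty$.

Let $\lambda$ be real, $f\in\mathcal D_n$ and $a,b\in\mathbb R^n$. We show that, in $u_\lambda$-coordinates, $f$ is convex on the segment from $a$ to $b$.

- If $\lambda\ne0$, put $\ell_i(x,y)=\lambda^{-1}\log\big(e^{\lambda(a_i+x)}+e^{\lambda(b_i+y)}\big)$, and let $(e^{\lambda x},e^{\lambda y})=(1-s,s)$.
- If $\lambda=0$, take $R>\max_i|b_i-a_i|$ and $p_i=\frac12+\frac{b_i-a_i}{2R}$. Put $\ell_i(x,y)=a_i+p_ix+(1-p_i)y$, and let $(x,y)=(sR,-sR)$.

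In both cases $\ell_i\in\mathcal C_\lambda\subseteq\mathcal D$. As $s$ runs through $(0,1)$, both $(x,y)$ and $(\ell_i(x,y))_i$ move affinely in $u_\lambda$-coordinates, the latter from $a$ to $b$. The function $f(\ell_1,\dots,\ell_n)$ is a binary member of $\mathcal D$, so it is convex in these coordinates. Hence $f$ is convex on the segment. By Lemma 2(4), $f\in\mathcal C_\lambda$. ∎

### 4.3 Proof of Theorem 3

By Sec. 2.3, $\overline{\mathcal V(M)}$ is the smallest closed clone containing $\mathcal O(M)$, the maximum and the shifts. By Proposition 9 it is the smallest $\mathcal C_\lambda$ containing $\mathcal O(M)$. This proves (a).

For (b), choose a real $\nu$ with $\lambda(M)<\nu<\mu$. Then $K^{1/2}_\nu$ lies in $\overline{\mathcal V(M)}$ but not in the closed set $\mathcal C_\mu$. So some binary value function $h\in\mathcal V(M)$ lies outside $\mathcal C_\mu$. Fix a circuit for $h$, apply Lemma 7, and turn the result into a problem as in Sec. 2.3. ∎

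## 5 Models of finite dimension

Theorem 3 concerns approximation with the help of controls. We now ask which models are small enough to be written down, and determine their operations exactly.

A set of functions on $\mathbb R^n$ *shatters* $v^1,\dots,v^r$ if there are thresholds $c_j$ such that every pattern of strict inequalities $g(v^j)>c_j$ or $g(v^j)<c_j$ is realised by a member $g$. The supremum of such $r$ is its *pseudo-dimension* (Pollard, 1990). Taking closures does not change it. Let $d_n(M)$ be the pseudo-dimension of the normalised operations $[m]-[m](0)$, $m\in M\{1,\dots,n\}$.

**Theorem 10.** *Let $M$ be a correct model, with additive real rewards as in Sec. 2. Then $d_3(M)<\infty$ if and only if one of the following holds.*

1. *There is a real $\lambda$ such that every operation has the form $c+K^p_\lambda$.*
2. *All operations are max-plus linear, or all are min-plus linear.*
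3. *All operations are lattice polynomials, that is, built from the variables by $\min$ and $\max$.*

*In these cases $d_n(M)$ is finite for every $n$.*

### 5.1 Examples and counter-examples

Suppose that each $m\in M\{1,2,3\}$ has a code in a fixed $\mathbb R^N$, and that $[m](v)$ is computed from the code and $v$ by a fixed loop-free program using arithmetic, comparisons, $\exp$ and $\log$. Then $d_3(M)<\infty$, because families definable in the real exponential field have finite Vapnik–Chervonenkis dimension (Wilkie, 1996; Laskowski, 1992). So Theorem 10 covers all models with such a parametrisation.

For $0<\theta<1$, consider the Hurwicz rule $\theta\min+(1-\theta)\max$ and the contaminated average $\theta\min+(1-\theta)\,\mathrm{avg}$ on three outcomes. Neither is on the list. So neither occurs in any correct model with such a parametrisation, however its $\mathit{bind}$ is defined.

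Two outcomes would not suffice. For polytopes of distributions with worst-case expectation, the values at points with $v_1>v_2$ all increase with one endpoint of an interval of probabilities. Those with $v_1<v_2$ all decrease with the other. Thus $d_2\le2$, while $d_3=\infty$.

### 5.2 Sufficiency and a reduction

In case 1, the functions $u_\lambda\circ K^p_\lambda$ lie in an $n$-dimensional vector space, so $d_n\le n$. For max-plus linear functions, translate the points so that all thresholds are zero. Among $n+1$ points, one lies below the coordinatewise maximum of the others, so it cannot be the only point with a positive value. The min-plus case is dual. In case 3 there are finitely many operations of each arity.

For necessity we use the following observation.

**Lemma 11.** *Let $\mathcal E$ be a clone of topical functions, let $S$ be the set of $c$ such that $x\mapsto x+c$ lies in $\mathcal E$, and let $\Gamma=S-S$. Then $\mathcal E+\Gamma$ is a clone with the same pseudo-dimension as $\mathcal E$ in each arity. Its unary members are the shifts by the group $\Gamma$, and it contains $g-g(0)$ for every $g\in\mathcal E$.*

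*Proof.* The set $S$ is an additive monoid. It contains every $g(0)$, because $g(x,\dots,x)=x+g(0)$. For finitely many $c_i\in\Gamma$ there is $s\in S$ with all $c_i+s\in S$. So finitely many members of $\mathcal E+\Gamma$ can be moved into $\mathcal E$ by adding one common constant. Such a constant passes through composition, and in shattering it only moves the thresholds. ∎

Assume $d=d_3(M)<\infty$. By Lemma 11 the normalised operations form a clone. Let $\mathcal A$ be its closure.

The *profile* of $f\in\mathcal A_2$ is $F(t)=f(t,0)$ for $t\ge0$. Write $\bar F=\mathrm{id}-F$. Both $F$ and $\bar F$ are continuous and non-decreasing, and vanish at $0$. The set $\mathcal F$ of profiles is compact under locally uniform convergence. Iterating $f$ in its first argument gives the profiles $F^N$, and iterating in its second gives $\mathrm{id}-\bar F^N$. Here powers denote composition.

Say that $F$ has a *threshold* if $F$ or $\bar F$ has zero set $[0,a]$ with $0<a<\infty$. A profile without threshold is $0$, is $\mathrm{id}$, or satisfies $0<F(t)<t$ for all $t>0$. This gives three cases.

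### 5.3 All profiles are $0$ or $\mathrm{id}$

Let $g\in\mathcal A_n$, and call $S\subseteq\{1,\dots,n\}$ *winning* if $g(1_S)=1$. On a vector equal to $x$ on $S$ and to $y\le x$ elsewhere, $g$ returns $x$ if $S$ is winning and $y$ otherwise.

Given $v$, let $\theta=\max_{S\text{ winning}}\min_{i\in S}v_i$. The set $\{i:v_i\ge\theta\}$ is winning and $\{i:v_i>\theta\}$ is not. Comparison with two-valued vectors gives $g(v)\ge\theta$ and $g(v)\le\theta$. So $g$ is a lattice polynomial.

If all operations of $M$ are normalised, case 3 holds. Otherwise $\mathcal O(M)$ contains a shift by some $c\ne0$. Let $g$ be any normalised operation and let $k=(c,2c,\dots,nc)$. Then $g'(v)=g(v+k)-g(k)$ is a normalised operation too, so it is positively homogeneous. The quotient $g'(tv)/t$ tends to $g(v)$ as $t\to\infty$. It tends to a fixed coordinate of $v$ as $t\downarrow0$, since the entries of $k$ are distinct. Thus $g$ is a projection, and case 1 holds.

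### 5.4 Some profile has a threshold

The reflection $g\mapsto-g(-\,\cdot\,)$ preserves pseudo-dimension and exchanges max-plus with min-plus functions. Combined with a swap of the arguments, it exchanges $F$ with $\bar F$. So we may assume that the profile of some $f\in\mathcal A_2$ has zero set $[0,a]$ with $0<a<\infty$.

The continuous monotone map $y\mapsto f(x,y)$ moves $y$ towards $x$. Its fixed points are the real numbers in $[x-a,x+a']$, for some $a'\in[0,\infty]$. Its iterates converge to the nearest fixed point. Hence $\mathcal A$ contains
$$r_N(x,y)=\operatorname{median}(x-Na,\ y,\ x+Na')$$
for $N=1$, and for all $N$ by iteration in $x$.

Let $\mathcal E$ consist of those functions $v\mapsto\lim_{z\to-\infty}g(v,z)$, with $g\in\mathcal A$, that are finite. By non-expansiveness, $\mathcal E$ is a clone of topical functions. It contains $\mathcal A$ and, through $r_1$, the shift by $-a$. Its binary part has pseudo-dimension at most $d$, because finitely many strict inequalities persist for a common finite $z$.

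Let $\mathcal D$ be the closure of the clone $\mathcal E+\Gamma$ of Lemma 11. Then $\mathcal D_2$ also has pseudo-dimension at most $d$. It contains the maximum, which is the limit of $r_N(x,y-Na)+Na$. Consequently:

$(*)$ There is no infinite family of functions $b_j\in\mathcal D_2$ and points $v^j$ with $b_j(v^j)>b_i(v^j)$ for all $i\ne j$.

Indeed, maxima of subfamilies of $b_0,\dots,b_r$ that include $b_0$ would shatter $v^1,\dots,v^r$.

The shifts in $\mathcal D$ form a non-trivial closed subgroup of $\mathbb R$. After rescaling, it is $\mathbb R$ or $\mathbb Z$.

*The group is $\mathbb R$.* By Proposition 9, $\mathcal D=\mathcal C_\lambda$ for some $\lambda$. If $\lambda<\infty$, choose a real $\mu>\max(\lambda,0)$. In the coordinates $(e^{\mu x},e^{\mu y})$, $\mathcal D$ contains all linear forms with positive coefficients. Inner products with distinct positive unit vectors, evaluated at those vectors, contradict $(*)$. So $\mathcal D=\mathcal C_\infty$.

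*The group is $\mathbb Z$.* Let $h\in\mathcal D_2$. It maps $\mathbb Z^2$ to $\mathbb Z$, so $h(t,0)$ has constant slope $0$ or $1$ between consecutive integers. If $h$ is not max-plus linear, a slope $1$ is followed by a slope $0$. Integer shifts then give $h_0\in\mathcal D$ with $h_0(x,y)=\min(x,y)$ for $|x-y|\le1$.

Use this $h_0$ in (5), with $\delta=1$. We obtain $a^{2n}_{-n}=\min_{|j|\le n}a^0_j$, which tends to $\min(x,y)$. So $\mathcal D$ contains $b_j=\min(x-j,y+j)$, and the points $v^j=(j,-j)$ contradict $(*)$. Thus all binary members are max-plus linear, and Lemma 8 applies.

In both situations all members of $\mathcal A$ are max-plus linear, so case 2 holds.

### 5.5 No profile has a threshold, and some profile is neither $0$ nor $\mathrm{id}$

We pass to an infinitesimal operation and identify it.

**Step 1: an infinitesimal profile.** For $s,t>0$ there is a constant $B$ with $F(s)\le BF(t)$ for all $F\in\mathcal F$. Otherwise take profiles with $F_k(s)/F_k(t)\to\infty$. Then $F_k(t)\to0$. With $N_k=\lceil(F_k(s)F_k(t))^{-1/2}\rceil$ we have $N_kF_k(t)\to0$ and $N_kF_k(s)\to\infty$. The profiles $G_k=\mathrm{id}-\bar F_k^{N_k}$ satisfy
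$$G_k(t)\le N_kF_k(t),\qquad G_k(2s)\ge\min(s,N_kF_k(s)).$$
A limit point vanishes at $t$ but not at $2s$, so it has a threshold. This is a contradiction.

Now fix a profile with $0<F(t)<t$ for $t>0$. Let $f_k\in\mathcal A_2$ have profile $F^k$, and put $\varepsilon_k=F^k(1)$, which is positive and tends to $0$. By the bound just proved and Helly's selection theorem, along a subsequence
$$F^k(t)/\varepsilon_k\to\varphi(t)\qquad(t>0),$$
where $\varphi$ is finite, positive and non-decreasing.

**Step 2: a rank bound.** *Let $g_1,\dots,g_r\in\mathcal A_3$ and $v^1,\dots,v^r\in\mathbb R^3$. Suppose that every $a_{ij}=g_i(v^j)-v^j_1$ is positive and is a continuity point of $\varphi$. If the matrix $(\varphi(a_{ij}))$ is invertible, then $r\le d$.*

Take $w\in(0,\infty)^r$ and $\delta>0$. Start with the first projection $h$. For $i=1,\dots,r$ in turn, replace $h$ by $f_k(g_i,h)$, repeating this $\lfloor\delta w_i/\varepsilon_k\rfloor$ times. The result lies in $\mathcal A_3$.

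As long as $h(v^j)-v^j_1\in[0,\eta]$ with $\eta<\min a_{ij}$, a step of type $i$ raises $h(v^j)$ by an amount between $F^k(a_{ij}-\eta)$ and $F^k(a_{ij})$. The upper bounds sum to $O(\delta)$, uniformly in $k$. So for small $\delta$ the proviso holds throughout, with $\eta=O(\delta)$. It follows that
$$\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \Big|\frac{h(v^j)-v^j_1}{\delta}-\sum_iw_i\,\varphi(a_{ij})\Big|=0.$$
By invertibility, the vectors $(\sum_iw_i\varphi(a_{ij}))_j$ fill an open set. Choose a point $\theta$ in it, and one such vector in each of the $2^r$ open orthants around $\theta$. For small $\delta$ and large $k$, the corresponding functions $h$ shatter the $v^j$ with thresholds $v^j_1+\delta\theta_j$. Hence $r\le d$.

**Step 3: $\varphi$ is an exponential polynomial.** For $L>0$, the set $\{g(L,0):g\in\mathcal A_2\}$ is closed and contains $0$ and $L$. Applying $f_1$ to two distinct members gives a member strictly between them. So this set is $[0,L]$.

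Let $\varphi^+$ be the right-continuous version of $\varphi$. Its translates $t\mapsto\varphi^+(t+s)$, $s\ge0$, span a space of dimension at most $d$ on $(0,\infty)$. Otherwise there is an invertible matrix $(\varphi^+(t_j+s_i))$ of order $d+1$. Raising the $t_j$ slightly keeps it invertible and makes all arguments continuity points. Take $L>\max_i s_i$ and $v^j=(-t_j,0,L)$. Take $g_i$ depending only on the last two variables, with value $s_i$ at $(0,L)$. This contradicts Step 2.

We conclude by the classical argument for Levi-Civita's equation (see Aczél, 1966). Translations form a right-continuous semigroup on this finite-dimensional space, so they have the form $\exp(sA)$. Hence $\varphi^+$ is an exponential polynomial. It is continuous, so it equals $\varphi$:
$$\varphi(t)=\sum_{\mu\in\Lambda}P_\mu(t)e^{\mu t},$$
with $\Lambda\subset\mathbb C$ finite and non-zero polynomials $P_\mu$. By monotonicity, the convergence in Step 1 is locally uniform on $(0,\infty)$.

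**Step 4: the flow.** Let $\Phi_s(t)$ be the solution at time $s$ of $\dot\tau=-\varphi(\tau)$, $\tau(0)=t$, stopped if it reaches $0$. The iterates $(\mathrm{id}-F^k)^{\lfloor s/\varepsilon_k\rfloor}$ are Euler approximations to this equation, with vector fields converging locally uniformly. They converge to $\Phi_s$. This remains true after stopping, because the approximations are non-negative and non-increasing in time. Hence $\mathrm{id}-\Phi_s\in\mathcal F$.

If $\varphi(0+)>0$, this profile has a threshold for small $s>0$. So $\varphi(0+)=0$, and the solutions never reach $0$.

Apply Step 2 at points $(-\xi,-t,0)$ with $\xi>t>0$, to the operations with profile $\mathrm{id}-\Phi_s$ acting on the third and second variables. It shows that the functions
$$(\xi,t)\mapsto\varphi(\xi-\Phi_s(t)),\qquad s\ge0,$$
span a finite-dimensional space. Extracting the coefficient of $\xi^{\deg P_\mu}e^{\mu\xi}$ shows the same for the functions $e^{-\mu\Phi_s(t)}$. Put $Z=\varphi(t)\,d/dt$ and differentiate repeatedly at $s=0$. We obtain:
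$$\text{for each }\mu\in\Lambda,\text{ the functions }Z^ke^{-\mu t},\ k\ge0,\text{ span a finite-dimensional space.}\tag{6}$$

**Step 5: identification of $\varphi$.** Suppose first that $\varphi$ is a polynomial, necessarily of degree $m\ge1$. Extracting instead the coefficient of $\xi^{m-1}$ shows that the functions $Z^kt$ span a finite-dimensional space. Their degrees are $k(m-1)+1$. So $\varphi(t)=\kappa t$ with $\kappa>0$, and we put $\lambda=0$.

Otherwise let $\lambda\in\Lambda$ have maximal modulus, and compare exponents $\nu$ by $\operatorname{Re}(\nu/\lambda)$. Then $\lambda$ is the unique largest exponent of $\varphi$. Suppose an exponential polynomial $\psi$ has a unique largest exponent $\nu\notin\{0,-\lambda,-2\lambda,\dots\}$. Then $Z^k\psi$ has the unique largest exponent $\nu+k\lambda$, so these functions are linearly independent.

Applied to $\psi=e^{-\mu t}$, this observation and (6) show that every $\mu\in\Lambda$ is a non-negative integer multiple of $\lambda$. Hence $\Lambda\subseteq\{0,\lambda\}$. As $\varphi$ is real, so is $\lambda$. Write $\varphi=P+Qe^{\lambda t}$.

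If $Q$ were not constant, $Z^2e^{-\lambda t}$ would have the leading term $-\lambda QQ'e^{\lambda t}$, and the observation would contradict (6). So $Q$ is constant, and $P\ne0$ because $\varphi(0+)=0$. The coefficient $R_k$ of $e^{-\lambda t}$ in $Z^ke^{-\lambda t}$ satisfies $R_{k+1}=P\,(R_k'-\lambda R_k)$, so it has degree $k\deg P$. By (6), $P$ is constant too. Therefore
$$\varphi(t)=\kappa\,(e^{\lambda t}-1)/\lambda,\qquad\kappa>0.$$

In both cases, with $u=u_\lambda$, we have
$$\varphi(z-y)=\kappa\,\frac{u(z)-u(y)}{u'(y)}\qquad(z>y).\tag{7}$$
So in $u$-coordinates the flow of Step 4 moves $y$ towards $z$ by a linear equation. The operation with profile $\mathrm{id}-\Phi_s$ is therefore $K^{1-e^{-\kappa s}}_\lambda(z,y)$ for $z\ge y$.

**Step 6: all operations are means.** Let $\Omega=\{x<y<z\}$. By Step 5, every ternary mean $K^p_\lambda$ agrees on $\Omega$ with a member of $\mathcal A_3$.

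For $g\in\mathcal A_3$, the function $K^{1/2}_\lambda(z,g)$ also agrees on $\Omega$ with a member of $\mathcal A_3$, and exceeds $x$ there. Apply Step 2 to these members and use (7). It follows that the restrictions to $\Omega$ of the functions $u\circ g$, $g\in\mathcal A_3$, span a finite-dimensional space $W$.

Work from now on in $u$-coordinates, on $J=u(\mathbb R)$. Fix $g\in\mathcal A_n$ and $a\in J^n$. Choose $\alpha<\min a$ and $\beta>\max a$ in $J$, with midpoint $\gamma$. For small $\eta>0$, the triangle with vertices
$$(\alpha,\alpha-\eta^2),\qquad(\gamma,\gamma+\eta),\qquad(\beta,\beta-\eta^2)$$
contains every $(a_i,a_i)$ in its interior. Let $\sigma:[0,1]\to\Omega$ be the segment from the triple of first coordinates of these vertices to the triple of second coordinates.

For $(a',b)$ near $(a,0)$, each point $(a'_i,a'_i+b_i)$ is a convex combination of the vertices. Its weights define a mean with value $a'_i+sb_i$ at $\sigma(s)$. Substituting these means into $g$ shows that $s\mapsto g(a'+sb)$ belongs to the space $W\circ\sigma$. Averaging over $a'$ shows the same for every sufficiently fine mollification $\tilde g$ of $g$.

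Choose $k\le\dim W$ such that $s^k\notin W\circ\sigma$. Replace $b$ by $\tau b$ and differentiate $k$ times at $\tau=0$. This gives $s^k\,\partial_b^k\tilde g(a')\in W\circ\sigma$. So all $k$-th directional derivatives of $\tilde g$ vanish near $a$. In the limit, $g$ is a polynomial near $a$. Since $a$ was arbitrary, $g$ is a polynomial on $J^n$.

The set $J^n$ is an open cone, and $\min\le g\le\max$ on it. So $g$ has degree at most one. Being monotone and equal to the identity on the diagonal, it is a weighted average. In the original coordinates $g=K^p_\lambda$, and case 1 holds. This proves Theorem 10. ∎

## 6 Discussion

**Whole problems.** Simulation works one transition at a time, and the replacement does not depend on the actual continuation values. Suppose each transition of a $T$-step problem is replaced by a component that is accurate within $\varepsilon$ on a cube containing its arguments in (1). By non-expansiveness, the optimal values change by at most $T\varepsilon$.

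**The role of controls and of approximation.** Both are needed for the total order. Without controls, the expected value generates only affine functions and $K_1$ generates only the functions $c+K^p_1$. These classes are incomparable. With controls, the expected value simulates $K_1$. It cannot do so exactly, since the value functions of finite risk-neutral problems are piecewise affine.

**Scale-invariant measures.** Suppose that all operations of a correct model satisfy $[m](\gamma v)=\gamma[m](v)$ for one $\gamma\in(0,1)$. Condition 3 of Brede and Botta demands this if the measure is also to serve for the discounted sum $r+\gamma v$. The map $f\mapsto f(\gamma\,\cdot)/\gamma$ sends $\mathcal C_\lambda$ onto $\mathcal C_{\gamma\lambda}$, so the index is $\infty$, $0$ or $-\infty$. Up to simulation, the scale-invariant models are thus exactly the three from which the monadic framework started: deterministic, stochastic with expected value, and non-deterministic with worst case.

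**Limitations.** The index classifies optimal value functions. Models of equal index may still rank a given pair of gambles differently. Theorem 3(b) counts states and steps, treats real numbers as exact, and gives no size bound when the indices are equal. We have not treated other value types, such as lexicographically ordered ones, or other ways of combining rewards.

## 7 Conclusion

For finite problems with additive real rewards, the expressive power of a correct model is described by one number. Up to approximation, each model is equivalent to exponential utility at that parameter, or to one of its two limiting cases. A new monad can therefore make a problem much shorter to state, but its value functions stay within this chain. If the model also has finite pseudo-dimension on three outcomes, its operations are exponential means plus constants, max-plus or min-plus linear forms, or lattice polynomials.
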